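\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}
\title{\Large\textbf{Testing Stationarity in Reinforcement Learning:\\ When Long Trajectories Cannot Replace Many Trajectories}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests of whether the optimal Q-function stays constant in offline reinforcement learning when rewards and transitions are free to change. Existing guarantees depend on the number of trajectories $N$ and their length $T$ only through $NT$. They rest on a stability condition that ties the behavior policy to the optimal policy. We determine what is achievable without that condition, assuming Bellman completeness and coverage of $L$ basis functions at every time. With one trajectory, a change that reverses the optimal action in every state can be undetectable for every $T$. With $N\ge2$ trajectories, the minimax separation rate is
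\[
\Big\{\frac{1}{NT}\Big(\sqrt L+\frac{L}{N-1}\Big)\Big\}^{1/2}
\]
up to constants, and a jackknife test attains it. For a general class of $M$ functions, the quantity that must exceed a multiple of $\log M$ is $N+\log T$ rather than $NT$. For linear Markov decision processes, restoring the stability condition removes the term $L/(N-1)$, even when $N=1$.
\end{abstract}

\section{Introduction}
Offline reinforcement learning (RL) estimates a policy from trajectories that have already been collected. In applications such as mobile health, the environment drifts during the study. Old observations still carry information about the current optimal policy as long as the optimal Q-function has not moved. Li, Shi, Wu and Fryzlewicz (2022) therefore proposed to test stationarity of this function directly, under a null hypothesis that lets the rewards and transitions vary.

A main attraction of their theory is that it is \emph{bidirectional}. With $N$ trajectories of length $T$ and $L$ B-spline basis functions, their test detects changes of order $\sqrt{L/(NT)}$, up to a logarithm and an approximation error. A few patients followed for years are thus worth as much as many patients followed for weeks.

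This guarantee uses Bellman completeness at each time and an eigenvalue condition, their A5(ii), which we call \emph{stability}. Stability is restrictive. In their setting it forces the behavior policy to choose the optimal action with probability at least $\gamma^2$, where $\gamma$ is the discount factor (Remark \ref{rem:stab}). It therefore excludes a fair coin at $\gamma=0.9$. In stationary environments it is not needed, since completeness and coverage suffice for general bases and function classes (Chen and Jiang, 2019; Duan et al., 2020). One would hope to extend the bidirectional theory in the same way.

In this paper, we determine how far that extension can go. Our contributions are as follows.
\begin{enumerate}
\item \textbf{One trajectory is not enough.} We give an example with eight states, two actions and a known, fixed behavior policy. Each period is an exactly linear Markov decision process (MDP) with well-conditioned features. For $N=1$ and any $T$, no test detects a reversal of the optimal action in every state (Theorem \ref{thm:one}).
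\item \textbf{The minimax rate.} For $N\ge2$, we prove matching upper and lower bounds of the order displayed in the abstract (Theorem \ref{thm:rate}). Without stability, the rate $\sqrt{L/(NT)}$ is thus unattainable for $N=1$ and optimal for every fixed $N\ge2$. In general it can be improved by a factor of order $\min(N^{1/2},L^{1/4})$, and no more.
\item \textbf{The role of stability.} If the dynamics are constant near both ends of the study, or if the MDP is linear and stable, the rate is $L^{1/4}/\sqrt{NT}$ for all $N\ge1$ (Theorem \ref{thm:stable}).
\item \textbf{General function classes.} For a class of $M$ functions and a change of constant size, order $\log M$ trajectories of bounded length suffice. With $2\le N=o(\log M)$ trajectories, the required length is $M^{1+o(1)}$ (Theorem \ref{thm:class}).
\end{enumerate}

The closest lower bounds are those of Wang et al.\ (2021), Amortila et al.\ (2020), Perdomo et al.\ (2022) and Foster et al.\ (2022). They concern a stationary MDP in which completeness fails. From the first two we take the idea of cancelling the discount factor by enlarging a feature at unobserved state-action pairs. In our examples, however, every period is complete and would identify the Q-function if it were sampled often enough. The difficulty comes from the variation between periods. Work on heterogeneous sources (Shi et al., 2023; Chen et al., 2026) controls the error caused by sources that differ from the target. Here the pooled periods have exactly the same optimal Q-function.

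Our test treats time as a large set of weak instruments and uses jackknife instrumental variables (Angrist et al., 1999; Bibaut et al., 2024). Its first step is related to double sampling (Baird, 1995) and to the kernel Bellman loss (Feng et al., 2019). A gap between one and two samples per source also occurs in distribution testing (Garg et al., 2023), although the target there remains learnable from one sample per source. To our knowledge, the lower bounds below are the first that separate the roles of $N$ and $T$ under Bellman completeness with a stationary optimal Q-function.

Section \ref{sec:form} formulates the problem, Section \ref{sec:test} describes the test, and Section \ref{sec:theory} states the results. Section \ref{sec:dis} discusses their scope. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}
\subsection{Data}
We observe $N$ i.i.d.\ trajectories $\{(S_{i,t},A_{i,t},R_{i,t})\}_{0\le t\le T}$ of an infinite-horizon process, and write $n=NT$ and $X_t=(A_t,S_t)$. There are $m$ actions, and the state space carries a known probability measure $\nu$. Actions follow a Markov behavior policy $\pi^b_t(\cdot|S_t)$. Given $X_t$ and the past, the reward $R_t\in[-1,1]$ has mean $r_t(X_t)$, and $S_{t+1}$ has $\nu$-density $p_t(\cdot|X_t)$. Let $\lambda$ be the product of counting measure on the actions and $\nu$, and let $\|\cdot\|_\lambda$ be the norm of $L_2(\lambda)$.

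\subsection{The Optimal Q-Function}
Fix $\gamma\in(0,1)$. For bounded functions $f(a,s)$ and $F(s)$, define
\[
V_f=\max_af(a,\cdot),\qquad P_tF=\int F(s')p_t(s'|\cdot)\,\nu(ds'),\qquad \B_tf=r_t+\gamma P_tV_f .
\]
The optimal Q-functions $(Q_t)_{t\ge0}$ form the unique bounded solution of $Q_t=\B_tQ_{t+1}$. Let $\pi_t$ be the greedy policy of $Q_t$. The temporal difference error of $f$ is
\[
\delta_{i,t}(f)=R_{i,t}+\gamma V_f(S_{i,t+1})-f(X_{i,t}).
\]
As in Li et al.\ (2022), the features are $\phi(a,s)=e_a\otimes\Phi(s)$. Here $e_a$ is the $a$th unit vector and $\Phi$ is a known vector of $L$ basis functions. Let $\mathcal V$ be the linear span of the features, and put $\Sigma_t=\E\phi(X_t)\phi(X_t)^\top$.

\subsection{Hypotheses}
Fix $\epsilon\in(0,1/4]$ and assume $\epsilon T\ge8$. We use the null hypothesis of Li et al.\ and the alternative in their power theorem:
\begin{align*}
\mathcal H_0&:\ Q_t=Q_0\text{ for all }t,\\
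\mathcal H_1&:\ Q_0=\dots=Q_{T^*-1}\neq Q_{T^*}=\dots=Q_T\text{ for some }\epsilon T<T^*<(1-\epsilon)T.
\end{align*}
We also use their measure of the change, $\Delta_1=T^{-1}\sum_{t<T}\E|Q_0(X_t)-Q_T(X_t)|$. For a given class of models, the minimax risk is
\[
\mathcal R(\Delta)=\inf_{\text{tests}}\Big\{\sup_{\mathcal H_0}\mathbb P(\text{reject})+\sup_{\mathcal H_1:\,\Delta_1\ge\Delta}\mathbb P(\text{accept})\Big\}.
\]

\begin{remark}\label{rem:pool}
Let $\mu_t$ be the density of $X_t$. Pooling the periods in a window $I$ replaces the operators $\B_t$ by
\[
\overline\B f(x)=\frac{\sum_{t\in I}\mu_t(x)\B_tf(x)}{\sum_{t\in I}\mu_t(x)}.
\]
A common fixed point of the $\B_t$ is a fixed point of $\overline\B$. But the weights depend on $x$, so $\overline\B$ need not preserve $\mathcal V$ even if every $\B_t$ does. This is the source of our lower bounds. In proving their Lemma B.2, Li et al.\ treat the corresponding weighted average of coefficient vectors as a single vector. Our upper bounds avoid that step. We do not claim that their B-spline theorems are false.
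\end{remark}

\section{Proposed Test}\label{sec:test}
\subsection{Test Statistic}
Let $h=\lfloor\epsilon T/2\rfloor-1$, so that $h\ge\epsilon T/4$. Let $I_1,\dots,I_4$ be the windows of $h$ consecutive times that start at $0$, $h+1$, $T-2h-1$ and $T-h$. Consecutive windows are separated by at least one period. Under either hypothesis, $Q_t=Q_{t+1}=Q_0$ on $I_1\cup I_2$, and $Q_t=Q_{t+1}=Q_T$ on $I_3\cup I_4$.

From window $I_k$ we compute an estimate $\widehat\beta_k$ of the coefficients of its Q-function. Put
\begin{equation}\label{eq:TS}
\mathrm{TS}=(\widehat\beta_1-\widehat\beta_3)^\top(\widehat\beta_2-\widehat\beta_4),\qquad
\rho^2=\frac1n\Big(\sqrt L+\frac L{N-1}\Big).
\end{equation}
We reject when $\mathrm{TS}>C_1\rho^2$, for a constant $C_1$. As in Chen and Qin (2010), the cross product avoids the bias of a squared norm.

\subsection{Estimation of the Q-Function}\label{sec:est}
Fix a window $I$ and write $\phi_{i,t}=\phi(X_{i,t})$. The symbol $\avg$ denotes an average over $t\in I$ and over the indicated trajectories. Let
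\[
\mathcal Q=\{f\in\mathcal V:\|f\|_\infty\le(1-\gamma)^{-1}\},
\]
and let $\mathcal Q_n\subset\mathcal Q$ be a minimal $n^{-1}$-net in the supremum norm.

\begin{description}
\item[Step 1 (Policy).] Split the trajectories into $\lfloor N/2\rfloor$ disjoint pairs $(i,j)$. Let $\widehat\pi$ be greedy for a minimizer over $\mathcal Q_n$ of
\begin{equation}\label{eq:J}
\widehat J(f)=\avg_{\text{pairs}}\ \delta_{i,t}(f)\,\phi_{i,t}^\top\phi_{j,t}\,\delta_{j,t}(f).
\end{equation}
Set $\phi'_{i,t}=\phi(\widehat\pi(S_{i,t+1}),S_{i,t+1})$ and $\psi_{i,t}=\phi_{i,t}-\gamma\phi'_{i,t}$.
\item[Step 2 (Jackknife).] Averaging now over all ordered pairs, compute
\[
\widehat\Gamma=\avg_{i\ne j}\ \psi_{j,t}\phi_{j,t}^\top\phi_{i,t}\psi_{i,t}^\top,\qquad
\widetilde\beta=\widehat\Gamma^{-1}\avg_{i\ne j}\ \psi_{j,t}\phi_{j,t}^\top\phi_{i,t}R_{i,t}.
\]
\item[Step 3 (One fitted Q-iteration).] With $\widehat\Sigma=\avg_i\phi_{i,t}\phi_{i,t}^\top$, output
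\[
\widehat\beta=\widehat\Sigma^{-1}\avg_i\ \phi_{i,t}\big(R_{i,t}+\gamma\widetilde\beta^\top\phi'_{i,t}\big).
\]
\end{description}
If a matrix is singular, the output is zero.

\begin{remark}
Steps 1 and 2 square the Bellman residual within each period before averaging over time, so residuals from different periods cannot cancel. This can multiply the variance of every coordinate of $\widetilde\beta$ by $1+L/(N-1)$. Step 3 passes that error through a matrix of bounded Frobenius norm, so the extra variance is no longer summed over $L$ coordinates.
\end{remark}

\section{Limits of Testing}\label{sec:theory}
Fix $\alpha\in(0,1/2)$ and $K\ge K_0(\gamma)$, where $K_0(\gamma)\ge2$ is sufficiently large, and assume $m\le K$. Constants $c,C,c_0,C_1>0$ depend only on $(K,\gamma,\epsilon,\alpha)$.

\subsection{Linear Function Classes}
We impose the following conditions for all $t$.
\begin{enumerate}
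\item[\textbf{C1}] (\textbf{Basis functions}): $\|\Phi(s)\|^2\le KL$ for all $s$, and $\int\Phi\Phi^\top d\nu\preceq KI$.
\item[\textbf{C2}] (\textbf{Completeness}): $\B_t\mathcal V\subseteq\mathcal V$.
\item[\textbf{C3}] (\textbf{Transition}): $p_t$ and the density of $S_0$ take values in $[K^{-1},K]$.
\item[\textbf{C4}] (\textbf{Coverage}): $\Sigma_t\succeq K^{-1}I$.
\item[\textbf{C5}] (\textbf{Margin}): $Q_t(\pi_t(s),s)-Q_t(a,s)\ge K^{-1}$ for all $s$ and all $a\ne\pi_t(s)$.
\end{enumerate}
A model is a \emph{linear MDP} (Jin et al., 2020) if $r_t\in\mathcal V$ and $P_tF\in\mathcal V$ for all $t$ and all bounded $F$. This implies C2. In turn, C2 gives $Q_t\in\mathcal Q$, because $Q_t$ is the uniform limit of $\B_t\cdots\B_{t+k}0$.

\begin{remark}
C1 lists properties of the B-splines used by Li et al. C2 requires completeness without approximation error, and C5 is their margin condition. The upper bound in C3 is also theirs, while the lower bound replaces their contraction condition as the source of mixing.
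\end{remark}

\begin{remark}\label{rem:stab}
Put $\varrho=1-K^{-1}$. For fixed $\gamma$, and up to the value of $K$, their condition A5(ii) consists of C4 together with
\begin{equation}\label{eq:stab}
\gamma^2\,\E f^2(\pi_{t+1}(S_{t+1}),S_{t+1})\le\varrho\,\E f^2(X_t)\quad\text{for all }f\in\mathcal V\text{ and all }t.
\end{equation}
Suppose that the optimal policy $\pi$ is stationary and that $\mathcal V$ contains the indicator of $\{a=\pi(s)\}$. Then \eqref{eq:stab} gives $\mathbb P\{A_t=\pi(S_t)\}\ge\gamma^2$. This applies to lookup tables. It also applies to their B-spline setting, where continuity and the margin make $\pi$ constant on $[0,1]^d$.
\end{remark}

\begin{theorem}[One trajectory]\label{thm:one}
There is a problem with eight states, two actions and a basis of size $L=3$ satisfying C1 such that, under C2--C5,
\[
\mathcal R(\gamma/256)=1\qquad\text{for }N=1\text{ and every }T.
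\]
This remains true if all models are linear MDPs with one known stationary behavior policy, and the change reverses the optimal action in every state.
\end{theorem}

The same example shows that the current optimal policy cannot be learned from one trajectory better than by guessing. A second trajectory restores consistency. To state the rate, we assume
\begin{equation}\label{eq:growth}
L\ge3,\qquad L^4\log^2n\le c_0n
\end{equation}
for a sufficiently small $c_0$. For large $n$, this covers the range $L\asymp n^a$, $0<a<1/4$, considered by Li et al.

\begin{theorem}[Minimax rate]\label{thm:rate}
Let $N\ge2$, assume \eqref{eq:growth}, and consider the models satisfying C2--C5.
\begin{enumerate}
\item[(i)] For every basis satisfying C1, the test of Section \ref{sec:test} with a suitable $C_1$ has size at most $\alpha$. Its power is at least $1-\alpha$ whenever $\Delta_1\ge C\rho$.
\item[(ii)] There is a two-action problem with a basis satisfying C1 for which $\mathcal R(c\rho)\ge1-\alpha$. This holds even among linear MDPs with a known stationary behavior policy.
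\end{enumerate}
\end{theorem}

When $N\le\sqrt L$, we have $\rho^2\asymp L/\{N(N-1)T\}$. The effective sample size is then the number of \emph{pairs} of simultaneous observations.

\subsection{When Only $NT$ Matters}
\begin{theorem}[Bidirectional rate]\label{thm:stable}
Let $N\ge1$ and assume \eqref{eq:growth}. Consider the models satisfying C2--C5 and a specified one of the following conditions:
\begin{enumerate}
\item[(a)] $(r_t,p_t)$ is constant on each of the windows $I_1,\dots,I_4$;
\item[(b)] the model is a linear MDP and satisfies \eqref{eq:stab}.
\end{enumerate}
Then $\mathcal R(CL^{1/4}n^{-1/2})\le2\alpha$ for every basis satisfying C1, and $\mathcal R(cL^{1/4}n^{-1/2})\ge1-\alpha$ for some such basis.
\end{theorem}

Among linear MDPs, the term $L/(N-1)$ therefore arises only when the dynamics vary and stability fails.

\subsection{General Function Classes}
We now replace the basis by known finite classes $\mathcal F\subseteq\mathcal G$ of functions bounded by $(1-\gamma)^{-1}$, with $|\mathcal G|\le M$ and $M\ge12$. We use the two-class form of completeness of Chen and Jiang (2019).
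\begin{enumerate}
\item[\textbf{C6}] (\textbf{Function classes}): For all $t$, $Q_t\in\mathcal F$ and $\B_t\mathcal F\subseteq\mathcal G$. Moreover, $\|f-g\|_\lambda^2\le K\,\E(f-g)^2(X_t)$ for all $f,g\in\mathcal G$.
\end{enumerate}

\begin{theorem}[General classes]\label{thm:class}
Fix $0<\Delta\le\gamma/256$, allow $C$ to depend on $\Delta$, and consider the models satisfying C3 and C6.
\begin{enumerate}
\item[(i)] For all $\mathcal F$ and $\mathcal G$, we have $\mathcal R(\Delta)\le2\alpha$ if $N\ge C\log M$. The same holds if $N\ge2$ and $NT\ge CM\log^2M$.
\item[(ii)] There are classes with $|\mathcal F|=2$ for which $\mathcal R(\Delta)\ge1-\alpha$ whenever $(2^{N-1}-1)T\le cM$.
\item[(iii)] Under condition (a) of Theorem \ref{thm:stable}, $\mathcal R(\Delta)\le2\alpha$ for all $\mathcal F$ and $\mathcal G$ as soon as $n\ge C\log(Mn)\log n$.
\end{enumerate}
\end{theorem}

For $N\ge2$, testing is thus possible when $N+\log T\ge C\log M$, and can be impossible when $N+\log T\le\log M-C$. Comparing (ii) with (iii), we see that varying dynamics increase the required length exponentially when $N$ is fixed.

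\section{Discussion}\label{sec:dis}
The examples that separate $N$ from $T$ have two features. First, the dynamics change in every period, which the null hypothesis permits. Second, one action is never taken in half of the states, so its value there is obtained by extrapolation. Some lack of overlap is needed for exact non-identifiability, since otherwise the pooled law determines the contraction $\overline\B$ almost everywhere. Xie and Jiang (2021) study learning under such stronger coverage.

Our rates are sharp in $(N,T,L)$ for fixed $\gamma$, and we have not tracked the horizon or an approximation error. The test establishes attainability and is not yet a practical method: Step 1 searches a net, and the threshold depends on $K$. An efficient version with bootstrap calibration remains open.

\appendix
\section{Proofs of the Lower Bounds}
We first construct a family of models indexed by hidden signs, and then place different priors on the signs. We use the following standard fact. If $\mathbb P_0$ is a mixture of null laws and $\mathbb P_1$ is a mixture of alternatives with $\Delta_1\ge\Delta$, then $\mathcal R(\Delta)\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)$.

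\subsection{The Construction}\label{sec:con}
\textbf{States and basis.} Let $D=L-2$. A state is
\[
s=(w,y,z,j)\in\{0,1\}\times\{\pm1\}^2\times\{1,\dots,D\},
\]
and $\nu$ is uniform. Put $\ell=16/\gamma-1$. Let $x=x(s)$ equal $y$ if $w=0$ and $\ell y$ if $w=1$, so that $\E_\nu(x|y)=8y/\gamma$. The basis is
\[
\Phi(s)=\big(1,\ x,\ \sqrt D\,z\mathbb I(j=1),\ \dots,\ \sqrt D\,z\mathbb I(j=D)\big)^\top .
\]
The actions are $0$ and $1$. The behavior policy tosses a fair coin if $w=0$, and takes action $0$ if $w=1$.

\medskip\noindent\textbf{Designs.} A design consists of a function $q(s)$ and numbers $(\theta,\kappa,\tau)$. It determines two further numbers $\mu$ and $\omega$ through
\[
\E_\nu\{\max(\theta x,q)\mid y\}=\mu+\omega y/\gamma .
\]
With $\theta_*=\gamma/128$, we use the following designs.
\begin{center}
\begin{tabular}{lcccccc}\toprule
&$q$&$\theta$&$\kappa$&$\tau$&$\mu$&$\omega$\\\midrule
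Reversal 0&$\theta_*x$&$0$&$1/2$&$1/2$&$4\theta_*/\gamma$&$4\theta_*$\\
Reversal 1&$\theta_*x$&$2\theta_*$&$1/\sqrt8$&$1/\sqrt2$&$4\theta_*/\gamma$&$12\theta_*$\\
Local&$-1/2$&$\theta_*/(64\kappa^2-1)$&in $[1/4,1/2]$&$1/(8\kappa)$&$0$&$8\theta$\\\bottomrule
\end{tabular}
\end{center}
In the first two rows, $(\mu,\omega)$ follows from $2\max(\theta x,\theta_*x)=(\theta+\theta_*)x+\theta_*|x|$. In the last row it follows from $|\theta x|\le1/24$.

A \emph{pair} consists of the two reversal designs, or of two local designs, labelled $0$ and $1$. The designs in a pair share $q$ and $\mu$. They also share the triple
\begin{equation}\label{eq:inv}
(\tau\kappa,\ \ \theta-\omega\tau\kappa,\ \ \theta\tau\kappa-\omega\kappa^2),
\end{equation}
which equals $(1/4,-\theta_*,-\theta_*)$ for both reversal designs and $(1/8,0,-\theta_*/8)$ for every local design.

\medskip\noindent\textbf{Models.} Let $T^*=\lceil T/2\rceil$. Fix vectors $\xi_t\in\{\pm1\}^D$ for $T^*\le t\le T$, and put $\xi_t=0$ at all other times. For $k\in\{0,1\}$, model $k$ has $S_0\sim\nu$ and
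\begin{gather*}
p_t(s'|a,s)=(1+a\kappa\,\xi_{t,j}\,zy')(1+\tau\,\xi_{t+1,j'}\,z'y'),\\
r_t(0,s)=q(s),\qquad r_t(1,s)=\theta_tx-\omega\kappa\,\xi_{t,j}\,z .
\end{gather*}
Here $(\kappa,\tau,\omega)$ come from design $k$. The slope $\theta_t$ is that of design $0$ for $t<T^*$, and that of design $k$ for $t\ge T^*$. All mean rewards lie in $[-1/2,1/2]$. The reward takes values $\pm1$ and is conditionally independent of the next state.

\begin{lemma}\label{lem:model}
These models are linear MDPs and satisfy C1--C5. Their optimal Q-functions are
\[
Q_t(1,s)=\theta_tx+\frac{\gamma\mu}{1-\gamma},\qquad Q_t(0,s)=q(s)+\frac{\gamma\mu}{1-\gamma}.
\]
Hence model $0$ satisfies $\mathcal H_0$, and model $1$ satisfies $\mathcal H_1$ with $\Delta_1=|\theta_T-\theta_0|/4$.
\end{lemma}
\begin{proof}
The functions $r_t$ and $p_t(s'|\cdot)$ lie in $\mathcal V$, and $1/7\le p_t\le3$. This gives linearity, C2 and C3. C1 follows from $\|\Phi\|^2\le1+\ell^2+D$ and $\int\Phi\Phi^\top d\nu\preceq\ell^2I$. The basis is orthonormal under $\nu(\cdot|w=0)$, and $S_t$ has density at least $1/7$. Thus $\Sigma_t\succeq I/28$.

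Under $p_t(\cdot|a,s)$, the coordinate $w'$ is uniform and independent of $y'$, and $\E y'=a\kappa\xi_{t,j}z$. The displayed functions therefore satisfy
\[
\gamma P_tV_{Q_{t+1}}(a,s)=\gamma\mu/(1-\gamma)+a\omega\kappa\,\xi_{t,j}\,z .
\]
For $t<T^*$, this uses $\xi_t=0$ and the fact that both designs have the same $\mu$. Adding $r_t$ gives $Q_t=\B_tQ_{t+1}$.

The margin is at least $\theta_*$ for the reversal designs, and at least $11/24$ for the local ones. Finally, $\mathbb P(A_t=1)=1/4$, and $|x|=1$ whenever $A_t=1$. This gives $\Delta_1$.
\end{proof}

\noindent\textbf{Likelihood.} The data before $T^*$, together with $y_{T^*}$, have the same law in all models built from a given pair. We reveal $y_{T+1}$ and divide the rest of each trajectory into blocks $(w_t,z_t,j_t,A_t,R_t,y_{t+1})$, $T^*\le t\le T$. As reference measure for a block, let the action follow the behavior policy and let all other coordinates be uniform.

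Given the past with $y_t=y$, write $\eta=\xi_{t,j}zy$, $u=yy_{t+1}$ and $v=yR_t$. The block has density
\begin{equation}\label{eq:block}
\begin{cases}
(1+\tau\eta)\{1+R_tq(s)\},&a=0,\\
(1+\tau\eta)(1+\kappa\eta u)\{1+v(\theta-\omega\kappa\eta)\},&a=1.
\end{cases}
\end{equation}
The second line uses $x=y$ when $a=1$. Averaging \eqref{eq:block} over $\eta=\pm1$ gives the density
\[
e=\begin{cases}
1+R_tq(s),&a=0,\\
1+\tau\kappa\,u+(\theta-\omega\tau\kappa)\,v+(\theta\tau\kappa-\omega\kappa^2)\,uv,&a=1.
\end{cases}
\]
By \eqref{eq:inv}, \emph{$e$ is the same for both designs in a pair}. We can write \eqref{eq:block} as $e(1+\eta d)$, where $|d|\le1$ and neither $e$ nor $d$ depends on $(z,j)$.

The vector $\xi_t$ enters only the blocks at time $t$. If the $\xi_t$ are drawn independently, the mixture likelihood is therefore a product over $t$ of one-period mixtures. We write $\mathbb P_k$ for the resulting mixture of model $k$.

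\subsection{Proof of Theorem \ref{thm:one}}
Use the reversal pair with $D=1$, and draw the $\xi_t$ independently and uniformly. When $N=1$, each one-period mixture has density $e$. Hence $\mathbb P_0=\mathbb P_1$. By Lemma \ref{lem:model}, $\Delta_1=\theta_*/2=\gamma/256$. Action $1$ is optimal exactly when $x<0$ under design $0$, and exactly when $x>0$ under design $1$. \qed

\subsection{Proof of Theorem \ref{thm:rate}(ii) and of the Lower Bound in Theorem \ref{thm:stable}}
Since $\mathcal R$ is nonincreasing, it suffices to treat the two terms of $\rho^2$ separately.

\medskip\noindent\textbf{Step 1: the term $L/\{(N-1)n\}$.} Use the local designs with $\kappa=1/4$ and $\kappa=1/4+\varepsilon$, where $0<\varepsilon\le1/4$. The derivative of $\theta$ in $\kappa$ is bounded away from zero, so $\Delta_1\ge c\varepsilon$. The density \eqref{eq:block} is at least $1/14$ and is Lipschitz in $\kappa$ along the local designs. For fixed signs, the Kullback--Leibler divergence between the two laws of one block is thus at most $C\varepsilon^2$.

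Draw all the signs $\xi_{t,j}$ independently and uniformly. Fix $t$, and condition on the past and on the labels $j_{1,t},\dots,j_{N,t}$. These labels are i.i.d.\ uniform under both mixtures. Sets of blocks with different labels are then independent.

A block whose label is not shared has density $e$ under both mixtures, and contributes no divergence. By convexity, $b\ge2$ blocks with a common label contribute at most $Cb\varepsilon^2$. The expected number of blocks with a shared label is at most $N(N-1)/D$. The chain rule gives
\[
\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le CTN(N-1)\varepsilon^2/D .
\]
Take $\varepsilon^2=cD/\{(N-1)n\}$ with $c$ small, and apply Pinsker's inequality.

\medskip\noindent\textbf{Step 2: the term $\sqrt L/n$.} This step is the classical second-moment argument (Ingster and Suslina, 2003). Keep the same basis, let $p_t\equiv1$, and take action $1$ with probability $(1+\gamma^2)/2$ in every state. For $\xi\in\{\pm1\}^D$ and $0\le\varepsilon\le1/4$, let the $\pm1$ rewards have means
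\[
r_t(1,s)=0,\qquad r_t(0,s)=-1/2+\varepsilon\,\xi_jz\,\mathbb I(t\ge T^*).
\]
Then $Q_t=r_t$, action $1$ is always optimal, and $\Delta_1=\varepsilon(1-\gamma^2)/2$. Conditions C1--C5 and (a) hold. So does (b), because $\varrho\ge2\gamma^2/(1+\gamma^2)$ for large $K$.

Let $\mathbb P_0$ correspond to $\varepsilon=0$, and let $\mathbb P_1$ be the uniform mixture over $\xi$. There are $n'\le n$ observations from time $T^*$ onwards. With $\xi'$ an independent copy of $\xi$,
\[
1+\chi^2(\mathbb P_1,\mathbb P_0)=\E\Big\{1+\tfrac23(1-\gamma^2)\varepsilon^2\,\frac{\xi^\top\xi'}D\Big\}^{n'}\le\exp\Big(\frac{n^2\varepsilon^4}{2D}\Big).
\]
Taking $\varepsilon^2=c\sqrt D/n$ with $c$ small completes both proofs. \qed

\subsection{Proof of Theorem \ref{thm:class}(ii)}
Let $D$ be the largest power of two with $12D\le M$, and use the reversal pair. Draw the $\xi_t$, $T^*\le t\le T$, independently and uniformly from the $2D$ signed rows of a Hadamard matrix of order $D$.

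Let $\mathcal F$ consist of the two Q-functions of the pair. For $f\in\mathcal F$, the function $V_f$ depends only on $(w,y)$. Hence $\B_tf$ is determined by $f$, the design in force and $\xi_t$. Let $\mathcal G$ be the set of all these images. It contains $\mathcal F$, and its size is at most $4(2D+1)\le M$. Its members lie in $\mathcal Q$, so C1 and C4 give the last part of C6 for large $K$.

Let $\mathbb P_\circ$ be the law under which every block has density $e$. The likelihood ratio of $\mathbb P_k$ to $\mathbb P_\circ$ is $\prod_t\mathcal L_t$, where $\mathcal L_t=\E_{\xi_t}\prod_{i\le N}(1+\eta_id_i)$. Under $\mathbb P_\circ$, given the past, $(z_i,j_i)$ is uniform and independent of $d_i$. Put $b_i=\E_\circ(d_i^2\mid\text{past})\in[0,1]$. Then
\[
\E_\circ(\mathcal L_t^2\mid\text{past})=\E_{\xi,\xi'}\prod_{i\le N}\Big(1+b_i\frac{\xi^\top\xi'}D\Big)\le1+\frac{2^{N-1}-1}D .
\]
Indeed, $\xi^\top\xi'/D$ equals $1$ or $-1$ with probability $1/(2D)$ each, and is zero otherwise. On expanding the product, each of the $2^{N-1}-1$ nonempty sets of even size contributes at most $1/D$, and sets of odd size contribute zero.

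It follows that $\chi^2(\mathbb P_k,\mathbb P_\circ)\le\exp\{(2^{N-1}-1)T/D\}-1$ for $k=0,1$. Since $D>M/24$, the triangle inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\alpha$ when $c$ is small. \qed

\section{Proofs of the Upper Bounds}
\subsection{Auxiliary Lemmas}
Let $\D_t$ be generated by all data before time $t$ and by $(X_{i,t})_{i\le N}$, and let it be trivial for $t<0$. Given $\D_{t-1}$, the trajectories are independent. By C3, both $S_{i,t}$ and $S_{i,t+1}$ then have densities at most $K$. Together with C1 and C4, this gives
\begin{equation}\label{eq:norms}
cI\preceq\Sigma_t\preceq CI,\qquad c\|v\|\le\|\phi^\top v\|_\lambda\le C\|v\|,\qquad\|\phi^\top v\|_\infty\le C\sqrt L\|v\|.
\end{equation}

Fix a window $I$ with Q-function $Q$ and greedy policy $\pi$, so that $\B_tQ=Q$ for $t\in I$. In the linear case, write $Q=\phi^\top\beta$. From now on, $\phi'_{i,t}$ and $\psi_{i,t}$ are defined with $\pi$ in place of $\widehat\pi$. Put
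\[
G_t=\gamma\,\E\phi_{i,t}(\phi'_{i,t})^\top,\qquad W_t=\Sigma_t-G_t .
\]

\begin{lemma}\label{lem:res}
Let $t\in I$.
\begin{enumerate}
\item[(i)] Under C3, $\|f-Q\|_\lambda\le C\|\B_tf-f\|_\lambda$ for every bounded $f$.
\item[(ii)] Under C1--C4, $\|\E\phi_{i,t}\delta_{i,t}(f)\|\ge c\|f-Q\|_\lambda$ for every $f\in\mathcal V$.
\item[(iii)] Under C1--C5, $\|W_tv\|\ge c\|v\|$ for every $v$, and $\|G_t\|_F\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By C3 and the Cauchy--Schwarz inequality, $\|\B_tf-\B_tg\|_\infty\le\sqrt K\|f-g\|_\lambda$. Take $g=\B_tf$. Since $\B_t$ is a $\gamma$-contraction with fixed point $Q$,
\[
(1-\gamma)\|g-Q\|_\infty\le\|\B_tg-g\|_\infty\le\sqrt K\|g-f\|_\lambda .
\]
Now use $\|f-Q\|_\lambda\le\|f-g\|_\lambda+\sqrt m\|g-Q\|_\infty$.

(ii) By C2, $\B_tf-f=\phi^\top b$ for some $b$, and the expectation equals $\Sigma_tb$. Apply \eqref{eq:norms} and (i).

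(iii) By C5, $\pi$ is greedy for $f=Q+\phi^\top v$ when $v$ is small. Then $\E\phi_{i,t}\delta_{i,t}(f)=-W_tv$, so (ii) and homogeneity give the first claim.

Let $\bar\phi=\E(\phi'_{i,t}|X_{i,t})$. By C1 and C3, $|v^\top\bar\phi|\le K$ for every unit vector $v$, so $\|\bar\phi\|\le K$. Summing over the coordinates of $\bar\phi$,
\[
\|G_t\|_F^2\le\sum_l\|\E\phi_{i,t}\bar\phi_l\|^2\le\|\Sigma_t\|\,\E\|\bar\phi\|^2\le C.\qedhere
\]
\end{proof}

In the next lemma, a \emph{group} is a set of one or two trajectories.

\begin{lemma}\label{lem:conc}
Assume C3.
\begin{enumerate}
\item[(i)] Let $Y_t$ be centered matrix-valued functions of the variables $(X_{i,t},S_{i,t+1})$ of a fixed group. Then $\E\|\sum_tY_t\|_F^2\le C\sum_t\E\|Y_t\|_F^2$.
\item[(ii)] Fix at least $N/3$ disjoint groups and a finite family $\mathcal Y$ of real functions of the time-$t$ transitions of a group. Suppose that each $Y_t$ in the family satisfies $|Y_t|\le B$ and $\E(Y_t^2|\D_{t-1})\le B$, and that $\E(Y_t|\D_t)$ depends only on the variables $X_{i,t}$ of the group. Put $\upsilon=B\log(|\mathcal Y|n)\log(n)/n$. With probability at least $1-1/n$, for every member of $\mathcal Y$, the average over the groups and over $t\in I$ is within $C(\sqrt\upsilon+\upsilon)$ of its mean.
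\end{enumerate}
\end{lemma}
\begin{proof}
Since $p_t\ge1/K$, the law of $X_{i,t+u}$ given $\D_t$ is within total variation distance $\varrho^u$ of its marginal law.

(i) Let $u\ge2$. Applying one more transition, the density of $S_{i,t+u}$ given $\D_{t+1}$ differs from its marginal density by at most $K\varrho^{u-2}$. The marginal density is at least $1/K$. For a group, the ratio of the conditional density to the marginal density therefore lies in $1\pm C\varrho^u$. Hence
\[
|\E\langle Y_t,Y_{t+u}\rangle|\le C\varrho^u\,\E\|Y_t\|_F\,\E\|Y_{t+u}\|_F .
\]
Sum over $t$ and $u$, using the Cauchy--Schwarz inequality for $u\le1$.

(ii) Choose an integer $2\le k_0\le C\log n$ with $4\varrho^{k_0-1}\le1/n$. Then $|\E(Y_t|\D_{t-k_0+1})-\E Y_t|\le B/n$.

Split the variables $Y_t-\E(Y_t|\D_{t-k_0+1})$ according to $t$ modulo $k_0$. Order each class by group and then by time. Each class is a martingale difference sequence, bounded by $2B$, with conditional variances at most $B$. By Freedman's (1975) inequality, a sum of $n_1$ such terms has absolute value at most $\sqrt{2n_1B\varkappa}+2B\varkappa$ with probability at least $1-2e^{-\varkappa}$.

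Take $\varkappa=\log(2k_0|\mathcal Y|n)$ and apply a union bound. The sum over all classes is then at most $\sqrt{2k_0nB\varkappa}+2k_0B\varkappa$. Divide by the number of terms, which is at least $cn$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}(i)}\label{sec:upper}
The proof has four steps. We identify the optimal policy, bound the noise terms, linearize $\widehat\beta$, and expand the statistic. Put $\sigma^2=\{1+L/(N-1)\}/n$, so that $\sigma^2\le\min(\rho^2,2L/n)$.

\medskip\noindent\textbf{Step 1.} By independence, the mean of \eqref{eq:J} is
\[
J(f)=h^{-1}\sum_{t\in I}\|\E\phi_{i,t}\delta_{i,t}(f)\|^2 .
\]
Lemma \ref{lem:res}(ii) gives $J(f)\ge c\|f-Q\|_\lambda^2$, while $J\le Cn^{-2}$ at the net point closest to $Q$.

The summands of \eqref{eq:J} are bounded by $CL$. Their second moments given $\D_{t-1}$ are at most $CL$, because $\E(\phi_{j,t}\phi_{j,t}^\top|\D_{t-1})\preceq CI$. A volume argument gives $\log|\mathcal Q_n|\le CL\log n$. Lemma \ref{lem:conc}(ii) thus yields
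\[
\max_{\mathcal Q_n}|\widehat J-J|\le CLn^{-1/2}\log n
\]
with probability at least $1-1/n$. By \eqref{eq:norms}, the minimizer $\check f$ then satisfies
\[
\|\check f-Q\|_\infty^2\le CL^2n^{-1/2}\log n<(2K)^{-2}
\]
if $c_0$ is small. By C5, $\widehat\pi=\pi$. It remains to analyze the estimator computed with $\pi$.

\medskip\noindent\textbf{Step 2.} Let $\Sigma$, $G$ and $\Gamma$ be the averages of $\Sigma_t$, $G_t$ and $W_t^\top W_t$ over $I$. Let $\widehat G=\gamma\avg_i\phi_{i,t}(\phi'_{i,t})^\top$. By \eqref{eq:norms} and Lemma \ref{lem:res}(iii), $\|\Sigma^{-1}\|$, $\|\Gamma^{-1}\|$, $\|W_t\|$ and $\|G\|_F$ are bounded. We claim that
\begin{equation}\label{eq:mat}
\E\|\widehat\Sigma-\Sigma\|_F^2+\E\|\widehat G-G\|_F^2\le CL^2/n,\qquad\E\|\widehat\Gamma-\Gamma\|_F^2\le CL^2\sigma^2 .
\end{equation}
The first bound follows from Lemma \ref{lem:conc}(i), since the summands have norm at most $CL$. For the second, put $Z_{i,t}=\phi_{i,t}\psi_{i,t}^\top-W_t$. Then
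\[
\widehat\Gamma-\Gamma=\avg_i(W_t^\top Z_{i,t}+Z_{i,t}^\top W_t)+\avg_{i\ne j}Z_{j,t}^\top Z_{i,t}.
\]
The first average has second moment at most $CL^2/n$. In the second, terms belonging to different unordered pairs $\{i,j\}$ are orthogonal. Centering in each trajectory is an orthogonal projection, so
\[
\E\|Z_{j,t}^\top Z_{i,t}\|_F^2\le\E\big\{\|\psi_{j,t}\|^2\|\psi_{i,t}\|^2(\phi_{j,t}^\top\phi_{i,t})^2\big\}\le CL^3 .
\]
Lemma \ref{lem:conc}(i) bounds the second moment of this average by $CL^3/\{n(N-1)\}$. This proves \eqref{eq:mat}.

Next, write $\delta_{i,t}=\delta_{i,t}(Q)=R_{i,t}-\psi_{i,t}^\top\beta$, and define
\[
\zeta=\avg_i\phi_{i,t}\delta_{i,t},\qquad U=\avg_{i\ne j}\psi_{j,t}\phi_{j,t}^\top\phi_{i,t}\delta_{i,t}.
\]
Given $\D_t$, the variable $\delta_{i,t}$ is bounded, centered and independent of the other trajectories. Both averages are therefore sums of martingale differences in $t$. If $t_0$ is the first time in $I$, we claim that
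\begin{equation}\label{eq:cov}
\E(\zeta\zeta^\top|\D_{t_0-1})\preceq Cn^{-1}I,\qquad\E(UU^\top|\D_{t_0-1})\preceq C\sigma^2I .
\end{equation}
The first bound follows from $\E(\phi_{i,t}\phi_{i,t}^\top|\D_{t-1})\preceq CI$.

For the second, fix a unit vector $v$, condition on $\D_{t-1}$ and drop the index $t$. Put $k_{ji}=(v^\top\psi_j)\phi_j^\top\phi_i\delta_i$. The expectation of $k_{ji}k_{j'i'}$ vanishes except in two cases.
\begin{itemize}
\item If $\{i,j\}=\{i',j'\}$, it is at most $CL$, because $\E k_{ji}^2\le C\,\E\{(v^\top\psi_j)^2\|\phi_j\|^2\}\le CL$. There are $2N(N-1)$ such terms.
\item If $i=i'$ and $j\ne j'$, it equals $\E\{\delta_i^2(b_j^\top\phi_i)(b_{j'}^\top\phi_i)\}$, where $b_j=\E(\phi_jv^\top\psi_j)$. The Cauchy--Schwarz inequality gives $\|b_j\|\le C$, so the term is at most $C$. There are fewer than $N(N-1)^2$ such terms.
\end{itemize}
Summing over $t$ and dividing by $\{hN(N-1)\}^2$ proves \eqref{eq:cov}.

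\medskip\noindent\textbf{Step 3.} Apply Markov's inequality to \eqref{eq:mat} and \eqref{eq:cov}. With probability at least $1-\alpha/16$, we have $\|\zeta\|+\|U\|\le C\sqrt L\,\sigma$, and the three matrix errors are at most $CL\sigma$. The last quantity is small by \eqref{eq:growth}, so $\widehat\Sigma$ and $\widehat\Gamma$ have bounded inverses. By the definition of the estimator,
\[
\widehat\beta-\beta=\widehat\Sigma^{-1}(\zeta+\widehat G\,\widehat\Gamma^{-1}U)=\Xi+\mathrm{rem},
\]
where
\[
\Xi=\Sigma^{-1}\zeta+HU,\qquad H=\Sigma^{-1}G\,\Gamma^{-1},\qquad\|\mathrm{rem}\|\le CL^{3/2}\sigma^2 .
\]
Given $\D_{t_0-1}$, the vector $\Xi$ is centered. Its covariance is at most the deterministic matrix $\Omega=C(n^{-1}I+\sigma^2HH^\top)$. Since $\|H\|_F\le C$,
\begin{equation}\label{eq:Om}
\|\Omega\|_F\le C(\sqrt L/n+\sigma^2)\le C\rho^2,\qquad\operatorname{tr}\Omega\le CL/n .
\end{equation}

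\medskip\noindent\textbf{Step 4.} Index these quantities by the window, and write $Q_0-Q_T=\phi^\top\beta_\Delta$. Let $k<l$. Because the windows are separated, $\Xi_k$ is measurable with respect to the $\sigma$-field on which we conditioned for $\Xi_l$. Thus \eqref{eq:Om} gives
\[
\E(\Xi_k^\top\Xi_l)^2\le\operatorname{tr}(\Omega_k\Omega_l)\le C\rho^4 .
\]
For every $k$, it also gives $\E(\beta_\Delta^\top\Xi_k)^2\le C\rho^2\|\beta_\Delta\|^2$ and $\E\|\Xi_k\|^2\le CL/n$. Since $L^4\le n$, the remainders satisfy
\[
\|\mathrm{rem}_k\|\le CL^2n^{-1/2}\sigma\le C\rho,\qquad\|\mathrm{rem}_k\|\sqrt{L/n}\le C\sigma^2\le C\rho^2 .
\]
Expand \eqref{eq:TS} and apply Markov's inequality to each term. Together with Steps 1 and 3, this shows that for a suitable $C_1$,
\[
\big|\mathrm{TS}-\|\beta_\Delta\|^2\big|\le C_1(\rho^2+\rho\|\beta_\Delta\|)
\]
with probability at least $1-\alpha$. On this event, the test accepts if $\beta_\Delta=0$, and rejects if $\|\beta_\Delta\|\ge C\rho$ with $C$ large. Finally, $\Delta_1\le C\|\beta_\Delta\|$ by \eqref{eq:norms}. \qed

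\subsection{Proof of the Upper Bound in Theorem \ref{thm:stable}}
We first identify the policy without pairing trajectories. Let $\overline\E$ denote expectation for one transition $(X,R,S')$, averaged over $t\in I$. In each case we construct a function $\Theta(f,g)$ of the transition such that
\begin{equation}\label{eq:game}
\sup_{g\in\mathcal Q}\overline\E\,\Theta(Q,g)\le0,\qquad\sup_{g\in\mathcal Q}\overline\E\,\Theta(f,g)\ge c\|f-Q\|_\lambda^2\quad\text{for all }f\in\mathcal Q .
\end{equation}

\noindent\textbf{Step 1: case (a).} Take the weighted Bellman error $\Theta(f,g)=(g-f)(X)\,\delta(f)$, as in Xie and Jiang (2020). Its mean is zero when $f=Q$. For general $f$, choose $g=\B_tf\in\mathcal Q$, which does not depend on $t$. The mean is then $\overline\E(g-f)^2$, and \eqref{eq:game} follows from \eqref{eq:norms} and Lemma \ref{lem:res}(i).

\medskip\noindent\textbf{Step 2: case (b).} Put $u=(f-g)(X)$ and $F=(V_f-V_g)(S')$, and let $F_\pm=\max(\pm F,0)$. Take
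\[
\Theta(f,g)=-2u\,\delta(f)+\gamma^2F_+^2-\varrho\,(u+\gamma F_-)^2 .
\]
Let $f=Q$, so that the first term is centered. Since the MDP is linear,
\[
g_t=Q-g+\gamma P_t(V_Q-V_g)_-
\]
belongs to $\mathcal V$. Moreover, $V_Q(s)-V_g(s)\le(Q-g)(\pi(s),s)\le g_t(\pi(s),s)$. By \eqref{eq:stab} and Jensen's inequality, at time $t$,
\[
\gamma^2\E F_+^2\le\gamma^2\E g_t^2(\pi(S'),S')\le\varrho\,\E g_t^2(X)\le\varrho\,\E(u+\gamma F_-)^2 .
\]
This proves the first part of \eqref{eq:game}. Next, $\delta(f)-\delta(g)=\gamma F-u$, and direct expansion gives the pointwise identity
\[
\Theta(f,g)+\Theta(g,f)=(1-\varrho)\{u^2+(u-\gamma F)^2\}.
\]
Taking $g=Q$ and using the first part yields $\overline\E\,\Theta(f,Q)\ge(1-\varrho)\overline\E(f-Q)^2$. By \eqref{eq:norms}, this is the second part.

\medskip\noindent\textbf{Step 3.} In both cases, $\Theta$ is bounded on $\mathcal Q^2$ and is Lipschitz in the supremum norm. Let $\check f$ minimize $\max_{g\in\mathcal Q_n}\avg_i\Theta(f,g)$ over $f\in\mathcal Q_n$. Lemma \ref{lem:conc}(ii) with $B=C$, together with \eqref{eq:game}, gives
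\[
\|\check f-Q\|_\lambda^2\le C\sqrt{L/n}\,\log n
\]
with probability at least $1-1/n$. By \eqref{eq:norms}, \eqref{eq:growth} and C5, the greedy policy of $\check f$ is $\pi$.

With this policy, use the least-squares temporal difference estimator $\widehat\beta=(\widehat\Sigma-\widehat G)^{-1}\avg_i\phi_{i,t}R_{i,t}$ (Bradtke and Barto, 1996). The matrix $W=\Sigma-G$ has a bounded inverse in both cases. In case (a), $W_tv=\Sigma_tb$ for a vector $b$ that does not depend on $t$. Thus $Wv=\Sigma b$, and $\|b\|\ge c\|v\|$ by Lemma \ref{lem:res}(iii). In case (b), \eqref{eq:stab} and the Cauchy--Schwarz inequality give $v^\top Wv\ge(1-\sqrt\varrho)\,v^\top\Sigma v$.

The bounds on $\widehat\Sigma$, $\widehat G$ and $\zeta$ in \eqref{eq:mat} and \eqref{eq:cov} hold for all $N\ge1$. Hence $\widehat\beta-\beta=W^{-1}\zeta+\mathrm{rem}$, with $\|\mathrm{rem}\|\le CL^{3/2}/n$ with probability at least $1-\alpha/16$. Step 4 of Section \ref{sec:upper} now applies with $\Omega=Cn^{-1}I$, $\sigma^2=1/n$ and $\rho^2=\sqrt L/n$. \qed

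\subsection{Proof of Theorem \ref{thm:class}(i) and (iii)}
By C3, $\Delta_1\le\sqrt K\|Q_0-Q_T\|_\lambda$. It suffices to estimate each of $Q_0$ and $Q_T$ within $\Delta/(5\sqrt K)$ in $\|\cdot\|_\lambda$, with probability at least $1-\alpha/2$. We then reject if the two estimates differ by more than $\Delta/(2\sqrt K)$.

\medskip\noindent\textbf{Many trajectories, or constant dynamics.} Using the single period $t=0$ or $t=T-1$, minimize over $f\in\mathcal F$ the quantity
\[
\max_{g\in\mathcal G}\ N^{-1}\sum_i(g-f)(X_{i,t})\,\delta_{i,t}(f).
\]
Its population version vanishes at $Q$. Choosing $g=\B_tf$, and using C6 and Lemma \ref{lem:res}(i), shows that it is at least $c\|f-Q\|_\lambda^2$ in general. By Hoeffding's inequality and a union bound, the squared error is at most $C\sqrt{\log(M)/N}$ with the required probability. This proves the first claim of (i).

Under condition (a), average the same summands over a whole window. Lemma \ref{lem:conc}(ii), with $B=C$ and $|\mathcal Y|\le M^2$, then proves (iii).

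\medskip\noindent\textbf{Long trajectories.} Let $\mathbf g$ be the vector of all functions in $\mathcal G$, and put
\[
\Lambda=\int\mathbf g\mathbf g^\top d\lambda,\qquad\varphi=(\Lambda+I)^{-1/2}\mathbf g .
\]
Then $\|\varphi\|^2\le CM$ and $\int\varphi\varphi^\top d\lambda\preceq I$. On each of $I_1$ and $I_4$, minimize \eqref{eq:J} over $\mathcal F$ with $\varphi$ in place of $\phi$.

Let $f\in\mathcal F$ and $g=\B_tf$. Then $g-f=v^\top\varphi$ for $v=(\Lambda+I)^{1/2}(e_g-e_f)$, and $\|v\|^2\le\|g-f\|_\lambda^2+2\le C$. Consequently, by C6 and Lemma \ref{lem:res}(i),
\[
\|\E\varphi(X_{i,t})\delta_{i,t}(f)\|\ge c\,\E(g-f)^2(X_t)\ge c\|f-Q\|_\lambda^2 .
\]
The mean of the criterion is therefore at least $c\|f-Q\|_\lambda^4$, and it vanishes at $Q$. Lemma \ref{lem:conc}(ii) applies with $B=CM$ and $\upsilon\le CM\log(Mn)\log(n)/n$. This is as small as required once $n\ge CM\log^2M$ with $C$ sufficiently large. \qed

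\end{document}
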